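# Groups of optimal transport maps are left-orderable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algebraic generative model of Aldroubi, Li and Rohde, a signal class is the orbit of a template under a group whose elements are optimal transport maps, that is, gradients of convex functions on $\mathbb R^d$. We ask which groups can occur. For $d=1$ the maps are increasing, so the group inherits an order from the line. We prove that this conclusion holds in every dimension: every group of homeomorphisms of $\mathbb R^d$ consisting of gradients of convex functions is left-orderable. No smoothness, growth or convexity assumption is placed on the group. Consequently, the countable groups of optimal transport homeomorphisms are the same in all dimensions, and higher-rank lattices have no nontrivial action by such maps.

*Keywords:* optimal transport, generative models, cyclic monotonicity, left-orderable groups, random walks.

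## 1. Introduction

Transport transforms represent a signal by the optimal map that carries a fixed reference to it. Aldroubi, Li and Rohde [2] studied these transforms on signal classes
$$\mathcal S_{p,\mathcal H}=\{|\det J_h|\cdot p\circ h \mid h\in\mathcal H\}.$$
Here $\mathcal H$ is contained in the set $\mathcal F_d^G$ of $C^1$ diffeomorphisms of $\mathbb R^d$ that are gradients of convex functions. When $\mathcal H$ is a group, these classes partition the signal space.

For $d\ge2$ the set $\mathcal F_d^G$ is not closed under composition, so the group assumption restricts the model. On the other hand, a large dimension leaves much room for a group to act. This suggests the following question.

> *Which abstract groups can be realized by optimal transport maps? Does raising the dimension produce new ones?*

### 1.1. An overview of groups of optimal transport maps

**1.1.1. Known families.** Translations and isotropic scalings form such a group. By [2] they are the only maps in $\mathcal F_d^G$, $d\ge 2$, that satisfy the composition property for all signals; see also [13, 16]. Coordinatewise and radial maps give larger groups, which appear in the theory of admissible deformations and compatible measures [5, 17]. These works construct particular families or characterize compatibility with given signals. We have found no earlier study of the possible abstract groups.

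It matters that *every* element is optimal. Positive definite matrices generate all matrices of positive determinant [4]. On a closed manifold, optimal maps generate the identity component of the diffeomorphism group [1].

**1.1.2. Orders.** A group is *left-orderable* if it has a total order invariant under left multiplication. For countable groups this is equivalent to acting faithfully on the line by increasing homeomorphisms [10]. In higher dimensions orderability is not to be expected from topology alone. It fails for the torsion-free group of homeomorphisms of the disc fixing the boundary [12].

### 1.2. Contributions

**1.2.1. A characterization in every dimension.** We show that every group of optimal transport homeomorphisms of $\mathbb R^d$ is left-orderable (cf. Theorem 3.1). For countable groups the condition is also sufficient, for each $d$ (cf. Corollary 3.2).

**1.2.2. Harmonic coordinates in several dimensions.** Deroin, Kleptsyn, Navas and Parwani [9] found coordinates on the line in which a symmetric random walk of homeomorphisms becomes a martingale. We borrow this idea, their use of martingale differences and of a constant area function, and Deroin's compact space of translated actions [7].

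Their arguments use the order of the line, which here has to be produced. We do this in three steps: a growth estimate (Proposition 4.1), a rank-one limit (Proposition 5.2), and a system of wave equations for a limiting transport potential (Proposition 5.4).

**1.2.3. Implications.** Every algebraic obstruction to acting on the line becomes an obstruction for generative models in all dimensions. For example, finite-index subgroups of $SL_3(\mathbb Z)$ act by optimal transport maps only trivially (cf. Corollary 3.3).

### 1.3. Paper organization

Section 2 fixes notation. Section 3 states the main results and reduces them to two theorems, which are proved in Sections 4 and 5. Section 6 contains a summary and open questions.

## 2. Preliminaries, Notation and Model Assumptions

### 2.1. Transport actions

Let $\mathcal F_d^0\supset\mathcal F_d^G$ be the set of homeomorphisms of $\mathbb R^d$ that are gradients of convex functions. A map $g$ is *cyclically monotone* if $\sum_i\langle g(x_i),x_i-x_{i+1}\rangle\ge0$ for every finite cycle of points.

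We use two standard facts [19, Theorems 12.25 and 12.35]. A continuous map on an open convex set is cyclically monotone exactly when it is the gradient of a convex function. If finite convex functions converge locally uniformly, then the graphs of their subdifferentials converge.

**Definition 2.1.** A *transport action* of a group $G$ is an action on a convex subset of a Euclidean space by cyclically monotone homeomorphisms.

Given such an action, let $\mathcal K$ be the cone of finite nonnegative combinations of the maps $g\in G$. Write $\psi\preceq\psi'$ if $\psi'-\psi\in\mathcal K$. Cyclic monotonicity of $gh^{-1}$ at the points $hx_i$, followed by bilinearity, gives
$$\sum_i\langle\psi(x_i),\psi'(x_i)-\psi'(x_{i+1})\rangle\ge0\qquad(\psi,\psi'\in\mathcal K).\tag{2.1}$$
In particular,
$$\langle\psi(x)-\psi(y),\psi'(x)-\psi'(y)\rangle\ge0,\tag{2.2}$$
and therefore, for $\psi,\psi'\in\mathcal K$,
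$$\psi\preceq\psi'\ \Longrightarrow\ |\psi(x)-\psi(y)|\le|\psi'(x)-\psi'(y)|.\tag{2.3}$$
For an action on all of $\mathbb R^d$, the potential of each $g$ is superlinear, because $g$ is onto. Hence every nonzero $\psi\in\mathcal K$ is onto.

### 2.2. Left-orderable groups

We need three known results, all of which can be found in [10].

* **(O1)** A group of order-preserving bijections of a totally ordered set is left-orderable.
* **(O2)** A countable left-orderable group embeds in $\mathrm{Homeo}_+(\mathbb R)=\mathcal F_1^0$.
* **(O3)** (Burns–Hale [6]) A group is left-orderable if each of its nontrivial finitely generated subgroups has a nontrivial left-orderable quotient.

In view of (O3), we work under the following assumption.

**(A)** *$G$ is finitely generated and has no nontrivial left-orderable quotient.*

In particular, every homomorphism $G\to\mathbb R^k$ is zero.

**Lemma 2.2.** *Assume* (A).

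1. *There is a finite symmetric set $S\ni1$ such that every $T$ with $T\cup T^{-1}=S$ generates $G$ as a monoid.*
2. *Let $G$ act on a set $X$, and let $f:X\to\mathbb R$ satisfy $(f(gx)-f(gy))(f(x)-f(y))\ge0$ for all $g,x,y$. Then $f$ is $G$-invariant.*

*Proof.* Any submonoid $M$ with $M\cup M^{-1}=G$ equals $G$ (cf. [11]). Indeed, the relation $g^{-1}h\in M$ defines an invariant total order on $G/(M\cap M^{-1})$. By (O1) and (A), the action on this set is trivial.

For (1), exhaust $G$ by finite symmetric generating sets $S_1\subset S_2\subset\cdots$ containing $1$. If none works, there are proper submonoids $M_j$ with $M_j\cup M_j^{-1}\supset S_j$. Each omits an element of $S_1$. A limit point of $(M_j)$ in $\{0,1\}^G$ contradicts the first paragraph.

For (2), fix $x$ and apply the first paragraph to $M=\{g\mid f(agx)\ge f(ax)\text{ for all }a\in G\}$. ∎

We fix such an $S$ and write $\operatorname{avg}_s$ for the average over $s\in S$.

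**Definition 2.3.** A transport action on $\mathbb R^k$ is *harmonic* if its maps are Lipschitz and, for some constants $0<c<C$ and all $x$,
$$\operatorname{avg}_s s(x)=x,\qquad c\le\max_{s\in S}|s(x)-x|\le C.$$

A harmonic action has no global fixed point. Its restriction to an invariant affine subspace is again harmonic.

## 3. Groups of optimal transport maps and left orders

**Theorem 3.1.** *For every $d\ge1$, every group $\mathcal H\subset\mathcal F_d^0$ is left-orderable. In particular, this holds for every group $\mathcal H\subset\mathcal F_d^G$.*

**Corollary 3.2.** *For a countable group $\mathcal H$ the following are equivalent:*

1. *$\mathcal H$ is isomorphic to a group contained in $\mathcal F_d^0$ for some $d$;*
2. *this holds for every $d$;*
3. *$\mathcal H$ is left-orderable.*

**Corollary 3.3.**

1. *Let $\mathcal H$ be an irreducible lattice in a connected semisimple Lie group with finite center, no compact factors and real rank at least two. Then every transport action of $\mathcal H$ on $\mathbb R^d$ is trivial.*
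2. *A countable amenable group has a faithful transport action on $\mathbb R^d$ if and only if each of its nontrivial finitely generated subgroups maps onto $\mathbb Z$.*

### 3.1. Examples

For coordinatewise and radial groups the order is visible in the coordinates. Other groups are not of these forms.

**Example 1.** An increasing homeomorphism $f=F'$ of $\mathbb R$ acts on symmetric matrices by $M\mapsto f(M)$. This map is the gradient of the convex function $\operatorname{tr}F(M)$ [15].

**Example 2.** Let $\chi$ be smooth, compactly supported in $\{0<x_1<1\}$, and such that $\|D^2\chi\|_\infty<1$. Put $h(x)=x+e_1+\nabla\chi(x)$. For $n\ge1$,
$$h^n(x)=x+ne_1+\sum_{i=0}^{n-1}\nabla\chi(x+ie_1).$$
Hence all positive and negative powers of $h$ lie in $\mathcal F_d^G$. Since $\chi$ is otherwise arbitrary, the group property imposes no local normal form on a generator.

### 3.2. Proofs of Section 3

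*Proof of Theorem 3.1.* Suppose $\mathcal H$ is not left-orderable. By (O3), some nontrivial subgroup $G$ satisfies (A). Theorem 4.2 below gives a harmonic action of $G$, while Theorem 5.1 shows that there is none. ∎

*Proof of Corollary 3.2.* Theorem 3.1 gives (1)⇒(3). For (3)⇒(2), use (O2) and act on the first coordinate. ∎

*Proof of Corollary 3.3.* In (1) the image is left-orderable, hence torsion-free. By Margulis' normal subgroup theorem, the kernel either has finite index or is central. In the first case the image is trivial. In the second it is again a lattice of the stated kind, and such lattices are not left-orderable by Deroin and Hurtado [8].

For (2), Witte Morris [20] proved that a nontrivial finitely generated amenable left-orderable group maps onto $\mathbb Z$. The converse follows from (O3) and Corollary 3.2. ∎

## 4. Harmonic coordinates for transport actions

In this section $G$ satisfies (A) and has a nontrivial transport action on $\mathbb R^d$. By (2.1), conjugating by a nonzero element of $\mathcal K$ gives another transport action. We will conjugate by averages over $G$, and this requires a bound on the growth of an orbit.

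**Proposition 4.1.** *There are a point $x_0$ not fixed by $G$ and a constant $C$ such that $|gsx_0-gx_0|\le C^{n+1}$ for all $n\ge 0$, $g\in S^n$ and $s\in S$.*

**Theorem 4.2.** *$G$ has a harmonic action on $\mathbb R^k$ for some $1\le k\le d$.*

### 4.1. Proofs of Section 4

Limits in $j$ are taken along a fixed free ultrafilter.

#### 4.1.1. Proof of Proposition 4.1

*Step 1: reduction to a Harnack inequality.* Among closed convex invariant sets containing a non-fixed point, choose one of least dimension $k$. Identify its affine hull with $\mathbb R^k$ and let $U$ be its interior. By invariance of domain, $U$ is invariant. Closures and boundaries below are taken in $U$.

Choose a non-fixed $x_0\in U$. A fixed point $p$ satisfies $\langle x_0-p,sx_0-p\rangle\ge0$, so the segments $[x_0,sx_0]$ contain no fixed point. Let $B$ be a connected open neighborhood of their union such that $\overline B$ is compact and contains no fixed point. Then $O=GB$ is open and connected.

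Partition the unit sphere into sets $\Sigma_1,\dots,\Sigma_N$ such that any two vectors in the same set have positive inner product. Put $Q=S^N\overline B$. It suffices to prove
$$\operatorname{diam}g(SQ)\le C\operatorname{diam}g(Q)\qquad(g\in G),\tag{4.1}$$
since induction then gives $\operatorname{diam}gQ\le C^n\operatorname{diam}Q$ for $g\in S^n$.

*Step 2: a limiting domain.* Suppose (4.1) fails. Then there are $g_j\in G$ such that the maps $\psi_j=(g_j-g_jx_0)/\operatorname{diam}g_jQ$ are bounded by $1$ on $Q$, while $\sup_{SQ}|\psi_j|\to\infty$. Let $D\subset U$ be the set of points having a neighborhood on which the supremum of $|\psi_j|$ has a finite limit. Then $D$ is open, contains $S^NB$, and does not contain the compact set $SQ$.

For $p\in U\setminus D$, choose $p_j\to p$ with $|\psi_j(p_j)|\to\infty$, and set $\nu(p)=\lim\psi_j(p_j)/|\psi_j(p_j)|$. For $p,p'\in U\setminus D$ we have
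$$\langle\nu(p),ap-ax\rangle\ge0\qquad(x\in\overline D,\ a\in G),\tag{4.2}$$
$$gp\in D\ \text{ and }\ g^{-1}p'\in D\ \Longrightarrow\ \langle\nu(p),\nu(p')\rangle\le0.\tag{4.3}$$
For (4.2), apply (2.2) to $\psi_j$ and $a$ at the points $p_j$ and $x\in D$. For (4.3), apply it to $\psi_j$ and $\psi_j\circ g$ at the points $p_j$ and $g^{-1}p_j'$.

By (4.2), each point of $U\setminus aD$ lies on the boundary of a half-space containing the open set $aD$. Hence every $aD$ is convex.

*Step 3: $O\subset D$.* Call $(D',\nu')$ a *barrier* if $D'\subset U$ is open and $\nu'$ is a unit vector field on $O\cap\partial D'$ for which (4.2) and (4.3) hold, with $D'$ in place of $D$. We construct barriers $(D_i,\nu_i)$, for $0\le i\le N$, such that
$$S^{N-i}B\subset D_i\subset D,\qquad \nu_i\text{ takes no value in }\Sigma_1\cup\dots\cup\Sigma_i.$$

Start with $(D,\nu)$. Given $(D',\nu')=(D_{i-1},\nu_{i-1})$, put
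$$W=\{p\in O\cap\partial D'\mid\nu'(p)\in\Sigma_i\},\qquad T=\{t\in S\mid tW\cap D'=\emptyset\},\qquad D_i=\bigcap_{t\in T}tD'.$$
Then $1\in T$ and $S^{N-i}B\subset D_i\subset D'$. By (4.3), $T\cup T^{-1}=S$.

Let $p\in O\cap\partial D_i$. We claim that $p\in D'$. Otherwise $p\in\partial D'$, and we may define $f(a)=\langle\nu'(p),ap\rangle$. Since $t^{-1}p\in\overline{D'}$ for $t\in T$, (4.2) gives $f(at^{-1})\le f(a)$ for all $a$. By Lemma 2.2(1), $T^{-1}$ generates $G$ as a monoid, so $f$ is constant. Now (4.2) places $GD'$ in a half-space with $p$ on its boundary. This is impossible, because $GD'$ contains the neighborhood $O$ of $p$.

Choose $t\in T$ with $t^{-1}p\in\partial D'$, and set $\nu_i(p)=\nu'(t^{-1}p)$. Since $p\in D'$, we have $t^{-1}p\notin W$. Thus $\nu_i$ omits $\Sigma_1,\dots,\Sigma_i$. Property (4.2) for $D_i$ follows from that for $D'$ with $at$ in place of $a$. If $t,t'$ were chosen for $p,p'$, then (4.3) follows with $t'^{-1}gt$ in place of $g$.

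At the end, $O\cap\partial D_N$ is empty. As $O$ is connected and $B\subset D_N$, we get $O\subset D_N\subset D$.

*Step 4: an invariant face.* Choose $p\in SQ\setminus D$. It is a non-fixed point of the invariant convex set $D_\infty=\bigcap_a a\overline D\supset\overline O$. For $q\in D_\infty\setminus D$ let
$$\Phi(q)=\{x\in D_\infty\mid\langle\nu(q),x-q\rangle=0\}.$$
This is a face of $D_\infty$ disjoint from $D$. It contains $Gq$, by (4.2) with $(a,x)=(1,gq)$ and $(a,x)=(g,g^{-1}q)$.

Among these faces, take one of largest dimension that contains $p$, and call it $\Phi$. If $q$ is in its relative interior, then $\Phi(q)\supset\Phi$, so $\Phi(q)=\Phi$ and $Gq\subset\Phi$. The closure of $\Phi$ in $\mathbb R^k$ is therefore invariant. It contains $p$ and has dimension less than $k$. This contradiction proves (4.1). ∎

#### 4.1.2. Proof of Theorem 4.2

*Step 1: approximate eigenfunctions.* With $x_0$ as in Proposition 4.1, write
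$$\psi[x]=\psi(x)-\psi(x_0),\qquad\|\psi\|=\max_s|\psi[sx_0]|,\qquad P\psi=\operatorname{avg}_s\psi\circ s.$$
Let $\psi_n=P^n\mathrm{Id}$ and $a_n=\|\psi_n\|$. By (2.3) and Proposition 4.1, $0<|S|^{-n}a_0\le a_n\le C^{n+1}$. Thus $\tau=\limsup a_n^{1/n}$ lies in $(0,\infty)$. We form a weighted series at this critical rate, in the spirit of Patterson [18].

Given $j$, put $\varepsilon=1/j$ and choose $m$ with $e^{-\varepsilon m}\le\varepsilon\tau^{-m}a_m$. Set $c_n=\tau^{-n}e^{-\varepsilon|n-m|}$. Choose $m'>m$ with $c_{m'}a_{m'+i}\le\varepsilon c_ma_m$ for $0\le i\le j$. Define
$$\Psi_j=\kappa^{-1}\sum_{n=0}^{m'}c_n\psi_n,\qquad E_j=\kappa^{-1}(\tau c_0\psi_0+c_{m'}\psi_{m'+1}),$$
where $\kappa$ is chosen so that $\|\Psi_j\|=1$. By (2.3), $\kappa\ge c_ma_m$. Comparing coefficients gives
$$\tau e^{-\varepsilon}\Psi_j\preceq P\Psi_j+E_j\preceq\tau e^{\varepsilon}\Psi_j+2E_j.\tag{4.4}$$
For fixed $g\in S^n$ and $j>n$,
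$$\|E_j\circ g\|\le|S|^n\|P^nE_j\|\le|S|^n(\tau a_n+1)/j\longrightarrow0.\tag{4.5}$$

*Step 2: the limiting action.* Let $\mathcal X$ be the set of sequences $x=(x_j)$ in $\mathbb R^d$ such that $\pi(x)=\lim\Psi_j[x_j]$ is finite and $(E_j\circ g)[x_j]\to0$ for every $g$. It contains the constant sequence $x_0$.

By (4.4), $\Psi_j\circ s\preceq|S|(\tau e^\varepsilon\Psi_j+2E_j)$. Together with (2.3) and (4.5), this shows that $\mathcal X$ is $G$-invariant and that
$$|\pi(sx)-\pi(sy)|\le L|\pi(x)-\pi(y)|,\qquad L=|S|\tau.$$
Hence $G$ acts on $\Omega=\pi(\mathcal X)$ by Lipschitz maps. They are cyclically monotone by (2.1). The point $0\in\Omega$ is not fixed, since $\|\Psi_j\|=1$.

Subtract $\tau e^{-\varepsilon}\Psi_j$ throughout (4.4) and apply (2.3). This gives $(P\Psi_j)[x_j]\to\tau\pi(x)$ for $x\in\mathcal X$. Consequently, for a constant vector $b$,
$$\operatorname{avg}_s s(p)=\tau p+b\qquad(p\in\Omega).\tag{4.6}$$

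*Step 3: $\Omega$ is closed and convex.* Take a countable set $\mathcal X_0\subset\mathcal X$ with dense image in $\Omega$. Let
$$\widehat E_j=k_j\sum_{g\in S^{k_j}}E_j\circ g,$$
where $k_j\to\infty$ so slowly that $\widehat E_j[y_j]\to0$ for all $y\in\mathcal X_0$.

Given $w\in\mathbb R^d$, use surjectivity to solve $(\Psi_j+\widehat E_j)[x_j]=w$. By (2.3), $|\Psi_j[x_j]|\le|w|$, and $|(E_j\circ g)[x_j]|\le|w|/k_j$ for $g\in S^{k_j}$. So $x\in\mathcal X$. Put $p=\pi(x)$. Apply (2.2) to $\widehat E_j$ and $\Psi_j\circ g$ at the points $x_j,y_j$, with $y\in\mathcal X_0$. By density we obtain
$$\langle w-p,gp-gq\rangle\ge0\qquad(q\in\Omega,\ g\in G).$$

For $g=1$, this says that $p\in\Omega$ is the projection of $w$ onto the closed convex hull of $\Omega$. As $w$ is arbitrary, $\Omega$ is closed and convex.

Now let $\nu$ be an outer normal at a point $p\in\Omega$. Taking $w=p+\nu$ and $q=g^{-1}p$ gives $\langle\nu,gp-p\rangle\ge0$. Equality holds because $gp\in\Omega$. By (4.6),
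$$\langle\nu,(\tau-1)p+b\rangle=0.\tag{4.7}$$

*Step 4: $\tau=1$.* Suppose not, and move the origin so that $b=0$. By (4.7), all supporting hyperplanes of $\Omega$ pass through $0$, so $\Omega$ is a cone. Pass to a limit of the conjugate actions $x\mapsto g(Rx)/R$ as $R\to\infty$. We may thus assume that $G$ fixes $0$, while (4.6) still holds.

Take $x\in\Omega\setminus\{0\}$, and let $\Theta$ be the closure of $\{gx/|gx|\}$. Its vectors have pairwise nonnegative inner products. Hence the convex cone $K$ that it generates is closed and pointed, and $K$ has an extreme ray spanned by some $\theta=\lim g_jx/|g_jx|$.

Pass to a limit of the conjugate actions with $R=|g_jx|$. In this action $G\theta\subset K$. By (4.6) and extremality, $G\theta\subset\mathbb R_+\theta$. Lemma 2.2(2), applied to $\langle\theta,\cdot\rangle$ on this orbit, shows that $\theta$ is fixed. Then (4.6) gives $\tau=1$, a contradiction.

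*Step 5: bounds on the displacement.* By (4.7), $\Omega+\mathbb Rb=\Omega$. Work in the affine hull of $\Omega$, and write $s=\nabla\phi_s$ on the interior. Define
$$Y_s(x)=\phi_s(x)-\phi_s(s^{-1}x)-\langle x,x-s^{-1}x\rangle,\qquad Y=\operatorname{avg}_sY_s.$$
Convexity and the Lipschitz bound give
$$0\le Y_s(x)\le\tfrac L2|x-s^{-1}x|^2,$$
and $Y_s(x)=0$ only if $sx=x$. Moreover $\nabla Y_s=s+s^{-1}-2\,\mathrm{Id}$, so $\nabla Y=2b$. Since $Y\ge0$ along complete lines parallel to $b$, we have $b=0$. Thus $Y$ is constant, and it is positive because the action is nontrivial. It follows that $\max_s|sx-x|$ is bounded below by a positive constant on $\Omega$.

Each point of $\Omega$ is now the average of its images under $S$, so every face of $\Omega$ is invariant. Passing repeatedly to a proper exposed face, we reach an invariant affine subspace $\mathbb R^k$. We have $k\ge1$, as there is no fixed point.

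The function $Y$ of the restricted action is again constant. The standard inequality for convex functions on $\mathbb R^k$ with $L$-Lipschitz gradient gives $Y_s(x)\ge|sx-x|^2/(2L)$. So the displacements are also bounded above, and the restricted action is harmonic. ∎

## 5. Harmonic actions and invariant orders

**Theorem 5.1.** *A group satisfying* (A) *has no harmonic action.*

Throughout this section we suppose otherwise, and fix a harmonic action on $\mathbb R^k$ with $k$ minimal.

For an action $z=(g_z)_{g\in G}$, define its translate $z+x$ by $g_{z+x}(y)=g_z(x+y)-x$. Let $\mathcal D$ be the closure of the set of translates of our action, under locally uniform convergence. By Arzelà–Ascoli, $\mathcal D$ is a compact metrizable space of harmonic actions. As in [7], $G$ acts on it by $g\cdot z=z+g_z(0)$. Put $\tilde g_z=g_z-g_z(0)$. Then
$$\widetilde{(hg)}_z=\tilde h_{g\cdot z}\circ\tilde g_z.\tag{5.1}$$

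Call a closed set $I\subset\mathbb R^k$ *rigid for $z$* if $\tilde g_zI=I$ for all $g$. By (5.1), the set of $z$ for which a given $I$ is rigid is closed and $G$-invariant. Let $\Gamma(z)$ be the closed set of rigid points. On a minimal closed $G$-invariant subset of $\mathcal D$, neither rigidity nor $\Gamma(z)$ depends on $z$.

**Proposition 5.2.** *There is a minimal closed invariant set $\mathcal Z\subset\mathcal D$ whose set $\Gamma$ of rigid points has convex hull $\mathbb R^k$.*

Fix $z\in\mathcal Z$ and abbreviate $g_z$ to $g$. The set $X=\{x\mid z+x\in\mathcal Z\}$ is closed and $G$-invariant, and
$$g(x+I)=gx+I\qquad(x\in X,\ I\text{ rigid}).\tag{5.2}$$
Put $\Lambda=\Gamma\cap X$. For $x,y\in X$ define
$$A(x,y)=\Lambda\cap\overline{\{gy-gx\mid g\in G\}}.$$

**Proposition 5.3.** *The set $\Lambda$ is a closed subgroup of $\mathbb R^k$. Each $A(x,y)$ is finite, and its convex hull contains all the vectors $gy-gx$.*

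*Moreover, there are a nonempty closed invariant set $X_*\subset X$ and a finite set $A\subset\Lambda$ such that $A(x,y)$ is a translate of $A$ for a dense set of pairs in $X_*^2$. The set $A$ contains $0$ and satisfies $A=u-A$ for some $u\ne0$.*

**Proposition 5.4.** *There is a linear functional $\ell$ on $\mathbb R^k$ with $\ell(\Lambda)\subset\mathbb Z$ and $\ell(A)=\{0,1\}$.*

### 5.1. Proofs of Section 5

#### 5.1.1. Proof of Theorem 5.1

By Propositions 5.3 and 5.4, for a dense set of pairs $(x,y)\in X_*^2$ all the numbers $\ell(gy-gx)$ lie in a single interval $[n,n+1]$ with $n\in\mathbb Z$. Hence
$$\ell(gy-gx)\,\ell(y-x)\ge0.$$
By continuity, this holds for all $x,y\in X_*$. Lemma 2.2(2) shows that $\ell$ is $G$-invariant on $X_*$. Then $\ell$ is constant on $A(x,y)$ for $x,y\in X_*$, contradicting $\ell(A)=\{0,1\}$. ∎

#### 5.1.2. Proof of Proposition 5.2

Let $s_1,s_2,\dots$ be independent and uniformly distributed in $S$, and let $\omega_n=s_n\cdots s_1$.

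**Lemma 5.5.** *Fix $z\in\mathcal D$ and $x\in\mathbb R^k$. Almost surely, $Z_n=\widetilde{(\omega_n)}_z(x)$ converges, and its limit belongs to $\Gamma(z')$ for every limit point $z'$ of $\omega_n\cdot z$.*

*Proof.* Harmonicity makes $Z_n$ a martingale. By (2.2), it takes values in a closed convex cone whose vectors have pairwise nonnegative inner products. This cone is pointed, so some basis of linear functionals is nonnegative on it. Hence $Z_n$ converges almost surely.

Fix $g\in S^m$. Conditionally on the first $n$ steps, $Z_{n+m}=\tilde g_{\omega_n\cdot z}(Z_n)$ with probability at least $|S|^{-m}$. Since $Z_n$ converges, the conditional Borel–Cantelli lemma gives $\tilde g_{\omega_n\cdot z}(Z_n)-Z_n\to0$ almost surely. The claim follows by continuity. ∎

Let $m$ be a translation-invariant probability measure on $\mathcal D$, and put $T_g(z)=\sup_{|x|\le1}|\tilde g_z(x)|$.

**Lemma 5.6.** *The family $(T_g)_{g\in G}$ is uniformly integrable with respect to $m$.*

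*Proof.* Let $\rho$ be the standard Gaussian density and define
$$M_g(z)=\int\rho\,Dg_z\,dx,\qquad\sigma(M)=(\operatorname{tr}M)^2-\operatorname{tr}(M^2).$$
The matrix $M_g(z)$ is positive semidefinite. For such matrices $\sigma\ge0$, with equality exactly when the rank is at most one.

The field $v=(g_z-\mathrm{Id})*\rho$ is bounded together with its derivatives, uniformly in $z$, and $M_g=I+Dv(0)$. We have
$$\sigma(I+Dv)=k^2-k+2(k-1)\operatorname{div}v+\sum_{i,l}\partial_i(v_i\partial_lv_l-v_l\partial_lv_i).$$
By translation invariance of $m$, the divergence terms have mean zero. Therefore
$$\int\big(\operatorname{tr}M_g+\sigma(M_g)\big)\,dm=k^2\qquad(g\in G).\tag{5.3}$$

Suppose the lemma fails. Then there are $\delta>0$ and $g_j\in G$ with $\int_{\{T_{g_j}>j\}}T_{g_j}\,dm\ge\delta$. By (5.3), we can choose $z_j$ such that $T_j=T_{g_j}(z_j)$ and $M_j=M_{g_j}(z_j)$ satisfy
$$T_j>j,\qquad\operatorname{tr}M_j+\sigma(M_j)\le k^2T_j/\delta.$$
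Along a subsequence, $z_j\to z_\infty$ and $M_j/T_j$ converges to a matrix of rank at most one.

Write $\widetilde{(g_j)}_{z_j}/T_j=\nabla\phi_j$, with $\phi_j\ge\phi_j(0)=0$. The integrals $\int\rho\,\Delta\phi_j$ are bounded, and convexity gives
$$\int_{|x|=R}\phi_j\le R\int_{|x|<R}\Delta\phi_j.$$
So a subsequence converges locally uniformly to a convex function $\phi\ge0$. Since $\sup_{|x|\le1}|\nabla\phi_j|=1$, we have $\sup_{|x|\le2}\phi\ge1$.

For $w$ in the kernel of $\lim M_j/T_j$ we get $\partial_w^2\phi=0$. As $\phi\ge0$, it is constant in these directions. Thus $\phi(x)=\varphi(\langle e,x\rangle)$ for a unit vector $e$ and a non-affine convex function $\varphi$.

Take $c$ in the support of $\varphi''$. Pass to the limit in (2.2), first at points of differentiability of $\phi$ and then by continuity. For every $h\in G$ this gives
$$\langle e,x\rangle\le c\le\langle e,y\rangle\ \Longrightarrow\ \langle e,h_{z_\infty}x\rangle\le\langle e,h_{z_\infty}y\rangle.$$
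So the images of the half-space $\{\langle e,\cdot\rangle\le c\}$ are parallel half-spaces, totally ordered by inclusion. By (O1) and (A), they coincide. The boundary hyperplane is therefore invariant and carries a harmonic action. This contradicts the minimality of $k$, or the absence of fixed points if $k=1$. ∎

We now prove the proposition. By Fubini's theorem, fix a path $(\omega_n)$ for which Lemma 5.5 holds for $m$-almost every $z$ and every $x\in\mathbb Z^k$. Denote the limit by $\Psi_z(x)$. Then $\Psi_z(x+y)=\Psi_z(x)+\Psi_{z+x}(y)$.

For a standard basis vector $e_i$,
$$\widetilde{(\omega_n)}_z(e_i)-e_i=(\omega_n)_{z+e_i}(0)-(\omega_n)_z(0)$$
is the coboundary of a bounded function of $z$. By Lemma 5.6, it converges in $L^1(m)$ to $\Psi_z(e_i)-e_i$. The latter therefore has zero conditional expectation given the sets invariant under $z\mapsto z+e_i$. Birkhoff's theorem yields
$$\Psi_z(Ne_i)/N\to e_i\qquad(N\to\pm\infty)$$
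for almost every $z$. For such a $z$ and a limit point $z'$ of $\omega_n\cdot z$, the set $\Gamma(z')$ has convex hull $\mathbb R^k$. Any minimal set $\mathcal Z\subset\overline{G\cdot z'}$ has the required property. ∎

#### 5.1.3. Proof of Proposition 5.3

*Boundedness.* A monotone map $\psi$ fixing $\Gamma$ pointwise satisfies $\langle\psi(q),\gamma-q\rangle\le\langle\gamma,\gamma-q\rangle$ for $\gamma\in\Gamma$. Every ball lies in the convex hull of finitely many points of $\Gamma$. It follows that the maps $\tilde g_{z'}$, for $g\in G$ and $z'\in\mathcal Z$, are locally uniformly bounded.

*The group $\Lambda$.* Suppose $\lambda\in\Gamma$ and $z',z'+\lambda\in\mathcal Z$. Then $g\cdot(z'+\lambda)=g\cdot z'+\lambda$, so minimality gives $\mathcal Z+\lambda=\mathcal Z$. In particular $\lambda\in\Lambda$. Taking $z'=z$ shows that $X+\lambda=X$ for every $\lambda\in\Lambda$. By (5.2), also $\Gamma+\lambda=\Gamma$.

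Thus $\Lambda$ is a closed subgroup, and its translations commute with $G$ on $X$. Write $\Lambda=\Lambda^0\oplus\Lambda^1$, where $\Lambda^0$ is a linear subspace and $\Lambda^1$ is a discrete subgroup orthogonal to it.

*The sets $A(x,y)$.* These sets are bounded, and
$$A(gx,gy)=A(x,y)=-A(y,x),\qquad A(x,y+\lambda)=A(x,y)+\lambda.$$
Let $a,a'\in A(x,y)$ and $\gamma,\gamma'\in\Gamma$. Apply (2.2) at the points $y+\gamma$ and $x+\gamma'+a'$, along two sequences in $G$ for which $gy-gx$ tends to $a$ and to $a'$. We obtain
$$\langle\gamma-\gamma'+a-a',\gamma-\gamma'\rangle\ge0.\tag{5.4}$$
Exchanging $a$ and $a'$ gives
$$|\langle a-a',\gamma-\gamma'\rangle|\le|\gamma-\gamma'|^2.\tag{5.5}$$
Taking $\gamma'=0$ and small $\gamma\in\Lambda^0$ shows that $a-a'\in\Lambda^1$. Hence $A(x,y)$ is finite. Taking $\gamma=a'$ and $\gamma'=a''\in A(x,y)$ in (5.4) gives $\langle a-a'',a'-a''\rangle\ge0$. So every point of $A(x,y)$ is a vertex of its convex hull.

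By Lemma 5.5 applied to $z+x$, the bounded martingale $\omega_ny-\omega_nx$ converges to a point $Z\in\Gamma$. If $z'$ is a limit point of $z+\omega_nx$, then $z'$ and $z'+Z$ lie in $\mathcal Z$. Thus $Z\in\Lambda$, and so $Z\in A(x,y)$. Taking expectations, for the pair $(gx,gy)$, gives $gy-gx\in\operatorname{conv}A(x,y)$. Furthermore,
$$\mathbb P(\omega_ny-\omega_nx\to a)>0\qquad\text{for every }a\in A(x,y).\tag{5.6}$$
Indeed, with positive probability the martingale comes so close to $a$ that it lies outside the convex hull of the remaining points.

*Central symmetry.* We have just seen that $X\subset\operatorname{span}\Lambda$, so $X/\Lambda$ is a compact $G$-space. Let $\mu$ be a probability measure on it with $\operatorname{avg}_s s_*\mu=\mu$. Let $X_*$ be the preimage of its support, which is invariant. We claim that $\mu\otimes\mu$ is ergodic. This is an instance of double ergodicity of boundaries [14], and we recall the argument.

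The measures $(s_1\cdots s_n)_*\mu$ form a martingale, so they converge almost surely. For any two points of $X/\Lambda$, the distance between their images under $\omega_n$ tends to zero almost surely. Since $s_1\cdots s_n$ has the same law as $\omega_n$, the limiting measure is a Dirac mass $\delta_{\xi_+}$. The point $\xi_+$ has law $\mu$.

Extend $(s_n)$ to an independent sequence indexed by $\mathbb Z$, and define $\xi_-$ in the same way from $s_0^{-1},s_{-1}^{-1},\dots$. The pair $(\xi_+,\xi_-)$ has law $\mu\otimes\mu$, and the shift sends it to $(s_1^{-1}\xi_+,s_1^{-1}\xi_-)$. Ergodicity of the shift proves the claim.

The translation class of $A(x,y)$ is an invariant Borel function on $(X/\Lambda)^2$ with countably many values. It is therefore almost everywhere constant. Choose a representative $A\ni0$, so that $A\subset\Lambda^1$. Exchanging $x$ and $y$ shows that $A=u-A$ for some $u$, and then $u\in A$.

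If $u=0$, then $A=\{0\}$, because $0$ is a vertex. In that case $gy-gx=y-x$ on $X_*$. So $g\mapsto gx-x$ is a homomorphism for $x\in X_*$, and it vanishes by (A). This gives a fixed point, which is impossible. Hence $u\ne0$. ∎

#### 5.1.4. Proof of Proposition 5.4

We begin with two lemmas.

**Lemma 5.7.** *Let $I=[\gamma,\gamma+e]$, $e\neq0$, be a rigid segment that meets $\Gamma$ exactly in its endpoints. Then $\langle e,\cdot\rangle$ takes at most two values on $A$.*

*Proof.* Let $a,a'\in A$ and $w=a-a'$. We can choose $x,y\in X$ with $A(x,y)=A-a'$ and with $v=y-x$ arbitrarily small. Put $q_i=\gamma+ie/3$ for $0\le i\le3$. By (5.2), (5.6) and Lemma 5.5, there is a path along which
$$\omega_ny-\omega_nx\to w,\qquad\omega_n(x+q_i)-\omega_nx\to\gamma+\alpha_ie,\qquad\omega_n(y+q_i)-\omega_ny\to\gamma+\beta_ie,$$
where $\alpha_i,\beta_i\in\{0,1\}$.

Both sequences are nondecreasing, so for some $i$ we have $\alpha_i=\alpha_{i+1}$ and $\beta_i=\beta_{i+1}$. Put $t=\beta_i-\alpha_i\in\{0,\pm1\}$. Monotonicity at the pairs $(x+q_i,y+q_{i+1})$ and $(x+q_{i+1},y+q_i)$ gives
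$$\langle w+te,v\pm e/3\rangle\ge0.$$
Letting $v\to0$ yields $\langle e,a-a'\rangle\in\{0,\pm|e|^2\}$. As $a,a'$ are arbitrary, the lemma follows. ∎

Let $V=\operatorname{span}A$. Then $\Lambda_V=\Lambda^1\cap V$ is a lattice in $V$.

**Lemma 5.8.** *There is a convex function $\varphi$ on $V$ with $\varphi(0)=0$ such that*
$$\lambda\in\partial\varphi(\lambda)\cap\partial\varphi(\lambda+u)\qquad(\lambda\in\Lambda_V),\tag{5.7}$$
*and, in the sense of distributions,*
$$\partial_b^2\varphi=\partial_{b'}^2\varphi\qquad(b,b'\in A-u/2).\tag{5.8}$$

*Proof.* Choose $x,y\in X$ with $A(x,y)=A$ and with $v=y-x\in V$ close to $u$. By (5.6) and Lemma 5.5, there is a path for which the maps $\psi_n=\omega_n(x+\cdot)-\omega_nx$ have two properties: $\psi_n(v)\to0$, and $\psi_n(q)$ converges to a point of $\Gamma$ for every $q\in\mathbb Q^k$.

Along a subsequence, $z+\omega_nx\to z'\in\mathcal Z$, and the potentials of $\psi_n$ converge locally uniformly to a convex function $\phi$ with $\phi(0)=0$. Then $\nabla\phi\in\Gamma$ wherever it exists. By (5.2),
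$$\gamma\in\partial\phi(\gamma)\cap\partial\phi(\gamma+v)\qquad(\gamma\in\Gamma).\tag{5.9}$$

*Directions of jumps.* Suppose $I=\partial\phi(p)$ is a segment with direction $e\ne0$. Its endpoints are limits of gradients, so they lie in $\Gamma$. For $g\in G$, the maps $\tilde g_{z+\omega_nx}\circ\psi_n$ are locally bounded gradients of convex functions, by (5.1). Their graph limit $\tilde g_{z'}\circ\partial\phi$ is therefore a subdifferential. Hence $\tilde g_{z'}I$ is convex. It is also an arc with the same endpoints as $I$, so it equals $I$. Thus $I$ is rigid.

If $\gamma\in\Gamma$ lies in the relative interior of $I$, then (5.9) and monotonicity give $p-\gamma\perp e$. There is at most one such $\gamma$. So Lemma 5.7 applies to $I$ or to one of its two pieces, and $\langle e,\cdot\rangle$ takes at most two values on $A$. Since $A-u/2$ is symmetric about $0$,
$$\langle e,b\rangle^2\text{ does not depend on }b\in A-u/2.\tag{5.10}$$

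*Only jumps contribute.* The map $\psi=\nabla\phi$ is locally bounded and locally of bounded variation. Fix $b\in A-u/2$. Since $2b\in A-A$, inequality (5.5) and Whitney's extension theorem give a function $F\in C^1(\mathbb R^k)$ such that
$$F=\langle b,\cdot\rangle\quad\text{and}\quad\nabla F=0\qquad\text{on }\Gamma.$$
By the chain rule in $BV$ [3, Theorem 3.96], the diffuse part of $D(F\circ\psi)$ is the diffuse part of $D\psi$ multiplied by $\nabla F$, evaluated at the approximate limit of $\psi$. That limit lies in the closed set $\Gamma$, so this part vanishes. As $F\circ\psi=\partial_b\phi$ almost everywhere, $D\partial_b\phi$ is concentrated on the jump set $J$ of $\psi$.

At $p\in J$, the blow-up of $\phi$ is the support function of $\partial\phi(p)$, and its gradient takes the two values $\psi^\pm(p)$. Hence $\partial\phi(p)=[\psi^-,\psi^+]$, and the normal to $J$ is $e/|e|$, where $e=\psi^+-\psi^-$. Consequently,
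$$\partial_b^2\phi=\frac{\langle e,b\rangle^2}{|e|}\,\mathscr H^{k-1}|_J,$$
where $\mathscr H^{k-1}$ is Hausdorff measure. By (5.10), $\phi$ satisfies (5.8).

These equations involve only derivatives along $V$, and $\phi$ is continuous. They therefore hold for $\phi|_V$. Finally let $v\to u$. The functions $\phi|_V$ are locally uniformly Lipschitz, and by (5.9) any limit satisfies (5.7). ∎

We can now construct $\ell$. The functions described in Lemma 5.8 form a nonempty convex set. By (5.7), this set is compact under locally uniform convergence. It is preserved by the commuting continuous affine maps
$$\varphi\mapsto\varphi(\cdot+\lambda)-\langle\lambda,\cdot\rangle-\varphi(\lambda)\qquad(\lambda\in\Lambda_V).$$
The Markov–Kakutani theorem gives a common fixed point. It has the form
$$\varphi(x)=\tfrac12|x|^2+\langle c,x\rangle+f(x),$$
where $f$ is continuous and $\Lambda_V$-periodic, and $f(0)=0$.

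Expand $f$ in the characters $e^{2\pi i\langle\kappa,x\rangle}$, with $\kappa$ in the dual lattice of $\Lambda_V$. By (5.8), every frequency $\kappa$ that occurs satisfies
$$|\langle\kappa,a-u/2\rangle|=\tfrac12|\langle\kappa,u\rangle|\qquad(a\in A).\tag{5.11}$$
By (5.7), $\varphi$ vanishes on $[0,u]$, so
$$f(tu)=\tfrac12|u|^2\,t(1-t)\qquad(0\le t\le1).$$
The first Fourier coefficient of this function of $t$ is nonzero. Since the Fejér means of $f$ converge uniformly, some frequency $\kappa$ of $f$ satisfies $\langle\kappa,u\rangle=1$. By (5.11), $\langle\kappa,A\rangle=\{0,1\}$.

The subgroup $\Lambda_V$ is a direct summand of $\Lambda^1$. Hence $\langle\kappa,\cdot\rangle$ extends from $V$ to a linear functional $\ell$ on $\mathbb R^k$ that is integral on $\Lambda^1$ and zero on $\Lambda^0$. ∎

## 6. Summary and Open questions

### 6.1. List of contributions

Requiring every element of a group to be an optimal transport map forces the group to be left-orderable, whatever the dimension. For countable groups of homeomorphisms there is no other restriction. Thus each countable group used in a multi-dimensional generative model is isomorphic to a group of increasing homeomorphisms of the line.

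The conclusion concerns the abstract group. It does not assert that the given action splits into one-dimensional actions, nor that the resulting action on the line is differentiable.

### 6.2. Open questions

1. Is every countable group contained in $\mathcal F_d^G$ isomorphic to one contained in $\mathcal F_1^G$?
2. Is every group of monotone homeomorphisms of $\mathbb R^d$ left-orderable? Proposition 4.1 uses only (2.2), whereas Theorems 4.2 and 5.1 use potentials.
3. Does Theorem 3.1 hold on an infinite-dimensional Hilbert space?
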